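# Two Sharp Smoothness Thresholds for a Conic BFGS Trust Region Method with Exact Steps on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao (2012) analysed a non-monotone adaptive filter conic trust region method assuming bounded model matrices, but implemented it with a conic BFGS update for which no bound was proved. We determine how far this assumption can be removed on strongly convex functions with bounded Hessian. Subproblems are solved exactly, the horizon stays outside the trust region, filter steps may not exceed the non-monotone reference value, the acceptance threshold is below $1/2$, and the averaging weights stay away from $1$. If the Hessian is Lipschitz, the method terminates for every positive tolerance. In dimension $n\ge3$, for every weaker modulus of continuity and a suitable initial matrix, it fails on an arbitrarily small perturbation of $\frac12\|x\|^2$. The Lipschitz class has a second threshold. Let $\mu<L_1$ bound the Hessian eigenvalues, let $L_2$ be the Hessian's Lipschitz constant, and let $G$ bound the gradient on the initial level set. The worst-case iteration count is finite if $L_2G<\frac32\mu^2$. For $n\ge3$ and a suitable fixed initial matrix and tolerance, it is infinite if $L_2G>\frac32\mu^2$.

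**Keywords:** conic model, BFGS update, trust region, global convergence, worst-case complexity.

**AMS Subject Classification:** 65K05; 90C30; 90C53.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is twice continuously differentiable and strongly convex. Our notation is as follows.

(1): $\|\cdot\|$ is the Euclidean or spectral norm, and $g=\nabla f$.

(2): At an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=g(x_k)$. When $k$ is omitted, the subscript $+$ marks the next iteration.

(3): A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We put
$$\|\psi\|_\omega=\sup_x\|\nabla^2\psi(x)\|+\sup_{x\ne x'}\frac{\|\nabla^2\psi(x)-\nabla^2\psi(x')\|}{\omega(\|x-x'\|)}.$$

Conic models, due to Davidon [4] and Sorensen [14], interpolate function values as well as gradients. Di and Sun [5] used them in a trust region, and Ni [11] introduced the subproblem
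$$\min_s\ \varphi(s)=\frac{g^Ts}{1-h^Ts}+\frac{s^TBs}{2(1-h^Ts)^2}\quad\text{s.t.}\quad\|s\|\le\Delta,\quad|1-h^Ts|\ge\epsilon_0.\tag{2}$$
Zhao [17] combined (2) with the averaging rule of Zhang and Hager [16], the radius rule of Hei [7], and a gradient filter as in Gould, Sainvitu and Toint [6]. The analysis in [17] assumes $\sup_k\|B_k\|<\infty$, while the experiments generate $B_k$ by a conic BFGS formula. We ask whether the assumption can be dropped for that formula, and whether convergence can be strengthened to an iteration bound.

Powell proved convergence of line search BFGS on convex functions [12], and of trust region methods whose matrices grow at most linearly [13]. Leconte and Orban [8] gave sharp complexity bounds under prescribed matrix growth. Ariyawansa and Begashaw [1] proved convergence of collinear scaling methods on uniformly convex functions, using line search criteria designed for those methods. None of these results controls the conic update along trust region steps.

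On the negative side, ordinary BFGS can fail on nonconvex functions [3] and on nonsmooth convex ones [15]. The result closest in form to ours is that of Liu, Wang, Wen, Yuan and Zhang [9]. They showed that Hölder exponent one for the Hessian is sharp for DFP with Wolfe line searches in two variables.

For the version of Zhao's method specified in Section 2, on strongly convex functions with bounded Hessian, we prove two results.

- For $n\ge3$, a modulus $\omega$ of the Hessian guarantees termination for all initial points, initial matrices and positive tolerances if and only if $\omega(t)=O(t)$ (Theorems 3.6 and 4.7).
- With a Lipschitz Hessian, an iteration bound exists if $L_2G<\frac32\mu^2$. If $L_2G>\frac32\mu^2$, $L_1>\mu$ and $n\ge3$, then for suitable fixed initial data no bound exists, even given bounds on all higher derivatives (Theorems 3.6 and 4.9).

With the quadratic model and ordinary BFGS, the same method has an iteration bound with no condition on the modulus of the Hessian (Remark 3.7). Both thresholds therefore come from the conic interpolation.

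Section 2 states the method, Section 3 proves the positive results, and Section 4 constructs the matching examples. Section 5 concludes.

## 2. Motivation and Algorithm

### 2.1. The Conic Update

For an accepted descent step $s$ from $x$ to $x_+$, put
$$a=-g^Ts,\quad b=-g_+^Ts,\quad D=f-f_+,\quad\rho=D^2-ab.$$
Let $\beta=(D+\sqrt\rho)/a$ if $\rho>0$, and $\beta=1$ otherwise. The update of [17] is
$$y=\beta g_+-\beta^3g,\qquad B_+=S+\frac{yy^T}{s^Ty},\qquad S=B-\frac{Bss^TB}{s^TBs},\tag{3}$$
with $B_+=B$ if $s^Ty\le0$. It preserves positive definiteness, and $S$ is positive semidefinite with kernel $\mathbb Rs$. The next horizon vector is
$$h_+=\frac{1-\beta}{a}\,g,\quad\text{shortened if necessary to length }\min\{\bar\alpha,\delta/\Delta_+\},\tag{4}$$
where $\Delta_+$ is the first radius of the next iteration.

Let $E=D-(a+b)/2$ be the error of the trapezoidal rule along the step. If $\rho>0$, then $a\beta^2-2D\beta+b=0$. Hence
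$$\rho=\tfrac14(a-b)^2+E(a+b)+E^2,\qquad s^Ty=2\beta^2\sqrt\rho\quad\text{if }\rho>0.\tag{5}$$
In particular,
$$E=0,\ a>b\quad\Longrightarrow\quad\beta=1,\quad h_+=0,\quad y=g_+-g.\tag{6}$$

On a short step the first two terms of $\rho$ can both have order $\|s\|^4$. They can therefore cancel, however well conditioned $f$ is. Then $s^Ty$ is almost zero although $y$ need not be, and $B_+$ acquires an arbitrarily large eigenvalue.

### 2.2. The Algorithm

Fix $\eta\in(0,\frac12)$, $c_2,\epsilon_0\in(0,1)$, $\delta\in(0,1-\epsilon_0]$, positive numbers $\bar\alpha,\gamma_g,\Delta_0$, and weights $0\le\eta_k\le\eta_{\max}<1$. Fix also a function $\mathcal R$ such that, for constants $\gamma_0,\gamma_2,M>0$,
$$\gamma_0\le\mathcal R(r)\le M\quad\text{for all }r,\qquad\mathcal R(r)\ge1+\gamma_2\quad\text{for }r\ge c_2.$$
This includes the R-function and the values $\eta=0.25$, $\eta_k=0.85$ used in [17].

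**Algorithm 2.1.**

**Step 0: Initialization.** Given $x_0$, $B_0\succ0$ and $\varepsilon>0$, set $h_0=0$, $\Delta=\Delta_0$, $C_0=f_0$, $Q_0=c_1=1$, $\mathcal F=\emptyset$ and $k=0$.

**Step 1: Termination.** If $\|g_k\|\le\varepsilon$, stop.

**Step 2: Subproblem.** Let $s$ solve (2) with data $g_k,B_k,h_k,\Delta$.

**Step 3: Ratio.** Put $\mathrm{Pred}=-\varphi(s)$ and $r=(C_k-f(x_k+s))/\mathrm{Pred}$.

**Step 4: Acceptance.** Accept $s$ if $r\ge\eta$. Otherwise, accept it and add $g(x_k+s)$ to $\mathcal F$ if $f(x_k+s)\le C_k$ and each $\bar g\in\mathcal F$ has a coordinate $j$ with
$$|[g(x_k+s)]_j|\le|\bar g_j|-\gamma_g\|\bar g\|.$$
If both tests fail, set $c_1:=c_1/4$ and $\Delta:=c_1\Delta$, and return to Step 2.

**Step 5: Radius.** Set $x_{k+1}=x_k+s$ and $\Delta:=\mathcal R(r)\Delta$.

**Step 6: Updates.** Apply (3) and (4). Set $Q_{k+1}=\eta_kQ_k+1$ and $C_{k+1}=(\eta_kQ_kC_k+f_{k+1})/Q_{k+1}$. Increase $k$ and return to Step 1.

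**Remark 2.2.**

(1): The condition $f(x_k+s)\le C_k$ is not printed in the filter test of [17], but Lemma 3.2 there needs it. It gives
$$f_{k+1}\le C_{k+1}\le C_k\le f_0.\tag{7}$$

(2): Rule (4) enforces the bounds on $\|h_k\|$ and $\|h_k\|\Delta$ used in the proofs of [17]. We read the denominator $s^TBy$ printed in its BFGS formula as $s^TBs$.

(3): Subproblems are solved exactly, as in Step 2 and Lemma 3.3 of [17]. We make no claim about the dogleg approximation used in its implementation.

(4): One pass through Steps 2–4 is a *trial*. The symbols $s_k,\Delta_k,\mathrm{Pred}_k$ refer to the accepted trial of iteration $k$.

## 3. Convergence Analysis

We use the following assumptions.

**A1.** $f\in C^2$ and $\mu I\preceq\nabla^2f\preceq L_1I$ on $\mathbb R^n$, where $\mu>0$.

**A2.** $\|g(x)\|\le G$ whenever $f(x)\le f_0$.

**A3.** $\nabla^2f$ is Lipschitz continuous with constant $L_2$.

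A1 implies A2 for some $G$. In this section, constants depend only on $n,\mu,L_1,L_2,G,\varepsilon$ and the fixed parameters, and $K$ denotes a sufficiently large constant. The length and slope of a step are
$$\sigma_k=\|s_k\|,\qquad p_k=-g_k^Ts_k/\sigma_k.$$

**Lemma 3.1.** *Let $B\succ0$, $g\ne0$ and $\|h\|\Delta\le\delta$. Then (2) has a unique solution. With $w=s/(1-h^Ts)$, it is characterized among feasible steps by*
$$g+Bw+\lambda\Big(\frac w{\|w\|}-\Delta h\Big)=0,\qquad\lambda\ge0,\qquad\lambda(\Delta-\|s\|)=0.\tag{8}$$
*Moreover,*
$$-g^Tw=w^TBw+\lambda\Delta,\qquad\mathrm{Pred}=\tfrac12w^TBw+\lambda\Delta,\qquad\lambda\le\frac{\|g\|}{1-\delta}.\tag{9}$$

**Proof.** The second constraint in (2) follows from the first. The substitution $s=w/(1+h^Tw)$ turns (2) into the minimization of $g^Tw+\frac12w^TBw$ on the convex set $\|w\|\le\Delta(1+h^Tw)$. The origin is strictly feasible and not optimal, so (8) is the necessary and sufficient optimality condition. Multiplying it by $w^T$ gives the two identities. The bound on $\lambda$ follows from the first identity and $\|w\|\le\Delta/(1-\delta)$. $\square$

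**Lemma 3.2.** *Under A1–A3, every accepted step has $0<s_k^Ty_k\le K\sigma_k^2$. There is a constant $\vartheta\in(0,\varepsilon/2]$ such that*
$$\|y_k\|^2/s_k^Ty_k\le K\tag{10}$$
*whenever $p_k,\sigma_k\le\vartheta$. If $L_2G<\frac32\mu^2$, then (10) holds for every $k$.*

**Proof.** By A1, A2 and (7),
$$\sigma\le2G/\mu,\quad\mu\sigma^2\le a-b\le L_1\sigma^2,\quad a-D\ge\tfrac12\mu\sigma^2,\quad D>b.$$
The trapezoidal error bound gives $|E|\le L_2\sigma^3/12$.

If $\rho\le0$, then $s^Ty=a-b$. Suppose $\rho>0$. Then $\beta>0$, because either $D>b\ge0$, or $b<0$ and $\sqrt\rho>|D|$. Also,
$$|\beta-1|=\frac{2|E|}{\sqrt\rho+a-D}\le\frac{L_2\sigma}{3\mu}.$$
Thus $\|g_+-\beta^2g\|$ and $\|y\|$ are at most $K\sigma$. With (5), this proves the first assertion and gives
$$\frac{\|y\|^2}{s^Ty}=\frac{\|g_+-\beta^2g\|^2}{2\sqrt\rho}\le\frac{K\sigma^2}{\sqrt\rho}.$$
Finally, for every step, (5) implies
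$$\frac\rho{\sigma^4}\ge\frac{\mu^2}4-\frac{L_2}{12}\min\{2p+L_1\sigma,\ 2G\}.$$
The right side is bounded below by a positive constant in both stated cases. $\square$

**Lemma 3.3.** *Under A1 and A2, every trial at iteration $k$ satisfies*
$$\mathrm{Pred}\ge-t\,g_k^Td-K(1+d^TB_kd)t^2\qquad(\|d\|=1,\ 0\le t\le\Delta),\tag{11}$$
$$\mathrm{Pred}\le-g_k^Ts+K\Delta^2,\qquad r\ge1-K\Delta^2/\mathrm{Pred}.\tag{12}$$
*For some constant $c'>0$, every trial with $\Delta\le c'/(1+\|B_k\|)$ is accepted.*

**Proof.** For every feasible $s$ we have $\|w-s\|\le\bar\alpha\|s\|^2/(1-\delta)$. Evaluating $\varphi$ at $td$ gives (11), and $\mathrm{Pred}\le-g_k^Tw$ gives the first part of (12). The second part follows from
$$C_k-f(x_k+s)\ge f_k-f(x_k+s)\ge-g_k^Ts-\tfrac12L_1\Delta^2.$$
For the last assertion, take $d=-g_k/\|g_k\|$ and $t=\Delta$. $\square$

**Lemma 3.4.** *Under A1 and A2, $\sum_k(\mathrm{Pred}_k+\sigma_k^2)\le K$.*

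**Proof.** By (7),
$$\sum_k(C_k-f_{k+1})=\sum_kQ_{k+1}(C_k-C_{k+1})\le\frac{G^2}{2\mu(1-\eta_{\max})}.$$
This also bounds $\sum_k(C_k-f_k)$, and it bounds the sum of $\eta\,\mathrm{Pred}_k$ over iterations with $r\ge\eta$.

Filter entries lie in a ball of radius $G$ and are pairwise at distance at least $\gamma_g\varepsilon$. So at most $K$ iterations are accepted by the filter, each with $\mathrm{Pred}_k\le G\sigma_k/(1-\delta)\le K$. Finally, (9) gives $-g_k^Ts_k\le4\mathrm{Pred}_k$, whence
$$\tfrac12\mu\sigma_k^2\le f_{k+1}-f_k-g_k^Ts_k\le C_k-f_k+4\mathrm{Pred}_k.\qquad\square$$

Call an iteration *minor* if $\mathrm{Pred}_k<c$ and $\sigma_k<c$, where $c$ is the constant in the next lemma. Part (1) adapts Powell's trace argument [12]. Part (2) handles the steps on which the update may be nearly singular.

**Lemma 3.5.** *Under A1–A3, there are constants $c,t_0>0$ with the following properties.*

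*(1): If iteration $j$ is minor and $p_j<\vartheta$, then $\operatorname{tr}B_{j+1}\le\operatorname{tr}B_j-1$.*

*(2): If iterations $j,\dots,j+m$ are minor, $m\ge1$ and $p_j\ge\vartheta$, then $(1+\gamma_2)^{m-1}\Delta_{j+1}\le t_0$.*

**Proof.** (1) Project (8) onto $s_j^\perp$ and use $\lambda\Delta_j\le\mathrm{Pred}_j$. For small $c$ this gives
$$\|B_jw\|\ge\varepsilon-p_j-\bar\alpha c\ge\varepsilon/4.$$
Also $w^TB_jw\le2c$ by (9). If $c\le\vartheta$, then (3) and (10) yield
$$\operatorname{tr}B_{j+1}\le\operatorname{tr}B_j-\frac{\varepsilon^2}{32c}+K,$$
which proves (1) for small $c$.

(2) Put $\pi_i=p_i-L_1\sigma_i$. Apply (11) at iteration $i+1$ with $d=s_i/\sigma_i$. Since $B_{i+1}s_i=y_i$, Lemma 3.2 shows that every trial at that iteration has
$$\mathrm{Pred}\ge\pi_it-Kt^2\qquad(0\le t\le\Delta).\tag{13}$$
Fix one $K$ for (12) and (13). For the accepted trial they give $p_{i+1}\ge\pi_i-2K\Delta_{i+1}$, so
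$$\pi_{i+1}\ge\pi_i-(L_1+2K)\Delta_{i+1}.\tag{14}$$
Choose $t_0$, and then decrease $c$, so that
$$4Kt_0\le(1-\max\{\eta,c_2\})\vartheta,\qquad(L_1+2K)(1+\gamma_2^{-1})t_0\le\frac\vartheta4,$$
$$L_1c\le\frac\vartheta4,\qquad c\le\frac{\vartheta t_0}{4M}.$$

Suppose $\pi_i\ge\vartheta/2$. By (13), every trial at iteration $i+1$ has $\mathrm{Pred}\ge\frac\vartheta4\min\{\Delta,t_0\}$. By (12), it has $r\ge\max\{\eta,c_2\}$ if $\Delta\le t_0$. If iteration $i+1$ is minor, it follows that $\Delta_{i+1}<t_0/M$. The first radius at iteration $i+2$ then lies in $[(1+\gamma_2)\Delta_{i+1},t_0]$, and that trial is accepted provided $\pi_{i+1}\ge\vartheta/2$.

Initially $\pi_j\ge3\vartheta/4$. While the radii $\Delta_{j+1},\Delta_{j+2},\dots$ grow by factors of at least $1+\gamma_2$ and stay below $t_0$, their sum is at most $(1+\gamma_2^{-1})t_0$. Then (14) keeps $\pi_i\ge\vartheta/2$. By induction the growth continues through iteration $j+m$, which proves (2). $\square$

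**Theorem 3.6.** *Suppose A1–A3 hold.*

*(1): Algorithm 2.1 terminates for every $B_0\succ0$ and $\varepsilon>0$.*

*(2): If $L_2G<\frac32\mu^2$, the number of trials has a bound depending only on $n,\mu,L_1,L_2,G,\varepsilon,B_0$ and the fixed parameters.*

**Proof.** Each iteration has finitely many trials by Lemma 3.3. At most $K$ iterations are not minor, by Lemma 3.4.

Consider a block of consecutive minor iterations starting at $k$. By Lemma 3.5(1), it ends, or contains an index $j$ with $p_j\ge\vartheta$, no later than $k+\operatorname{tr}B_k$. In the second case Lemma 3.5(2) bounds its remaining length in terms of $\Delta_{j+1}$. Every block is therefore finite, which proves (1).

Under the hypothesis of (2), inequality (10) gives $\operatorname{tr}B_k\le\operatorname{tr}B_0+Kk$. The radius grows by at most the factor $M$ per iteration, and each rejection divides it by at least $4$. Lemma 3.3 therefore bounds the number of rejections through iteration $k$ by a function of $k$ independent of $f$. Since $\mathcal R\ge\gamma_0$, the radius $\Delta_k$ has a positive lower bound of the same kind.

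Thus a block starting at $k$ ends before some index $\Psi(k)$, where $\Psi$ is increasing and independent of $f$. There are at most $K+1$ blocks and $K$ other iterations, which proves (2). $\square$

**Remark 3.7.** A3 entered only through Lemma 3.2. If one always sets $\beta=1$, then $h=0$ and (3) is ordinary BFGS. The conclusions of Lemma 3.2 then hold at every step by A1. That method therefore has an iteration bound under A1 and A2 alone.

## 4. Lower Bounds

We work in $\mathbb R^3$. For $n>3$, add half the squared norm of the extra variables to $f$, start those variables at zero, and extend $B_0$ by an identity block. The run is unchanged. During the constructions we ignore Step 1, and we check afterwards that it never applies.

### 4.1. Prescribing Values and Gradients

A run depends on $f$ only through its *answers*, the values and gradients at $x_0$ and the trial points. We call these points *queries*. We choose answers first and interpolate afterwards, as is usual in lower bound arguments [2, 10].

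We consider sequences of runs indexed by $\nu\to\infty$. The index is suppressed, bars denote limits, and we pass to subsequences finitely often in each construction. "Smooth" means $C^\infty$.

**Lemma 4.1.** *Let $F$ be smooth. Suppose finitely many queries have distinct limits $z_1,\dots,z_l$, and their answers tend to $(F(z_i),\nabla F(z_i))$. Let $X$ be a closed set containing $z_l$ and no other $z_i$. For large $\nu$, the answers are those of a smooth function $F+\psi$. Every derivative of $\psi$ of order at least two tends uniformly to zero, and $\psi$ is affine within a fixed distance of $X$.*

**Proof.** For $i<l$, choose smooth functions $\chi_i$ equal to $1$ near $z_i$, with disjoint compact supports missing $X$. Put $\chi_l=1-\sum_{i<l}\chi_i$. Let $\ell_i$ be the affine function that corrects the value and gradient of $F$ at the $i$th query. Then $\ell_i\to0$, and $\psi=\sum_i\chi_i\ell_i$ has the stated properties. $\square$

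**Lemma 4.2.** *Let $s$ be a trial step and $s_+$ any vector. Put $d=-g-Ss_+$, and suppose $d^Ts>0$ and $d^T(s+s_+)>0$. Give the answer*
$$g_+=g+y,\qquad f_+=f+g^Ts+\tfrac12y^Ts,\qquad y=\frac{d^Ts}{d^T(s+s_+)}\,d.$$
*If $s$ is accepted, then $h_+=0$ and $B_+s_+=-g_+$. Hence $s_+$ is the next trial step if it lies in the trust region.*

**Proof.** We have $E=0$ and $a-b=s^Ty>0$, so (6) applies. Then
$$B_+s_+=Ss_++\frac{d^Ts_+}{d^Ts}\,y=Ss_++d-y=-g_+.\qquad\square$$

### 4.2. Confining the Method to a Line

Let $u,v$ be orthonormal, let $\xi>0$, and let
$$q(x)=q(z)+\xi v^T(x-z)+\tfrac12\|x-z\|^2.\tag{15}$$
The point $z$ minimizes $q$ on the line $z+\mathbb Ru$, and $\|\nabla q\|\ge\xi$ on this line. Let $\Lambda\to\infty$ be a sequence of numbers.

**Definition 4.3.** *A trial from $x$ with step $s$ is guided if:*

*(1): $x\to\bar x\in z+\mathbb Ru$ with $\bar x\ne z$, and the answer at $x$ tends to that of $q$ at $\bar x$;*

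*(2): $s\to\bar s$, a positive multiple of $z-\bar x$, and the radius has a finite limit;*

*(3): its matrix $S$ in (3) satisfies $S/\Lambda\to vv^T$.*

**Lemma 4.4.** *A guided trial with $\bar x+\bar s\ne z$ has an answer, tending to that of $q$, with the following property. If the trial is accepted, the next trial is guided, its limiting length is $\min\{\bar\Delta_+,\|z-\bar x-\bar s\|\}$, and its predicted reduction tends to the reduction in $q$.*

**Proof.** Put $\sigma=\|s\|$ and $u'=s/\sigma$. Complete $u'$ to an orthonormal eigenbasis $u',v',e'$ of $S$, where $v'\to v$ belongs to the largest eigenvalue $\Lambda'\to\infty$.

Give the value $f_+=f+g^Ts+\sigma^2/2$. This determines the radius $\Delta_+$ that follows acceptance, and we may assume that $\Delta_+$ has a positive finite limit. Let $s_+=\alpha u'+\alpha'v'$ minimize
$$(g+s)^Ts_++\tfrac12(\alpha^2+\Lambda'\alpha'^2)\quad\text{subject to}\quad\|s_+\|\le\Delta_+.$$
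For some $\lambda'\ge0$, which vanishes unless the constraint is active,
$$(g+s)^Tu'+(1+\lambda')\alpha=0,\qquad(g+s)^Tv'+(\Lambda'+\lambda')\alpha'=0.$$
Thus $\Lambda'\alpha'$ is bounded, and $s_+$ tends to the step towards $z$ of the stated length. Its limiting endpoint lies between $\bar x+\bar s$ and $z$. Both are strictly on the same side of $\bar x$, so $1+\alpha/\sigma$ has a positive limit.

Now give the gradient
$$g_+=g+s+\zeta e',\qquad\zeta=-\frac{g^Te'}{1+\alpha/\sigma}.$$
Here $\zeta\to0$, since $\bar g\in\operatorname{span}\{u,v\}$. By (6), $h_+=0$ and $y=s+\zeta e'$. Therefore
$$B_+s_+=\alpha u'+\Lambda'\alpha'v'+(\alpha/\sigma)\zeta e',$$
and $g_++(B_++\lambda'I)s_+=0$. By Lemma 3.1, $s_+$ is the next trial step.

Finally, $s_+^TB_+s_+=\alpha^2+\Lambda'\alpha'^2\to\|\bar s_+\|^2>0$, which gives the limit of the predicted reduction. Since $B_+s_+$ and $yy^T/\sigma^2$ are bounded, it also shows that $S_+-S$ is bounded. Hence $S_+/\Lambda\to vv^T$. $\square$

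**Definition 4.5.** *In the run on a smooth function $F$, a step $\sigma u$ from $x^-$ to $x^\circ$, where $\sigma>0$ and $\|u\|=1$, is singular if:*

*(1): it has $r>\eta$, $D>0$ and $\rho=0$;*

*(2): the gradients at $x^-$ and $x^\circ$ are $g^-=\xi v-p^-u$ and $\xi v-pu$, where $v\perp u$ is a unit vector, $\xi>0$ and $0<p<p^-$;*

*(3): the ray $\{x^\circ+tu:t\ge0\}$ contains no earlier query, and near this ray $F$ is a quadratic with Hessian $I$.*

That quadratic has the form (15) with $z=x^\circ+pu$.

**Lemma 4.6.** *Given a singular step, one can change the answer at $x^\circ$ and answer a fixed finite number of further trials so that the runs reach a guided trial with $\bar x+\bar s=z$. The trial points after $x^\circ$ have distinct limits on the open ray, and all answers tend to those of $F$. The last trial is left unanswered. It is accepted for large $\nu$ if the value given to it has a limit at most $F(z)$.*

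**Proof.** *Creating a large eigenvalue.* Let $e=u\times v$ and $\tau\downarrow0$. At $x^\circ$ give the gradient $g=\xi v-pu+\tau e$, which leaves $a$ and $b$ unchanged. Give the value for which $D=\sqrt{ab+\tau^6}$. The step is still accepted for small $\tau$, and
$$\sqrt\rho=\tau^3,\qquad\beta^2\to\bar\beta^2=p/p^-<1,\qquad y\to\bar\beta(1-\bar\beta^2)\xi v.$$
The new model has
$$B=S^\circ+\frac{yy^T}{2\beta^2\tau^3},\qquad h=\theta g^-.$$
Here $S^\circ\succeq0$ is independent of $\tau$ and has kernel $\mathbb Ru$, and $\theta\ge0$ is bounded. Put $\Lambda=\|y\|^2/(2\beta^2\tau^3)$. Then $\Lambda$ has exact order $\tau^{-3}$, and $B/\Lambda\to vv^T$.

*Trials from $x^\circ$ follow the ray.* Consider a trial whose radius tends to $\bar\Delta\in(0,\infty)$. By Lemma 3.1, $w$, $\lambda$ and $Bw$ are bounded. We may assume that these quantities, $\theta$ and $w/\|w\|$ converge. Since $w^TBw$ is bounded, $y^Tw\to0$, and so $v^T\bar w=0$.

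The secant equation gives $Bu=y/\sigma$. The $u$-component of (8) therefore yields
$$\lambda\Big(\frac{u^Tw}{\|w\|}+\Delta\theta p^-\Big)\to p.\tag{16}$$
Thus $\bar\lambda>0$, the trust region constraint is active, and $\bar w\ne0$.

Let $e'\to e$ be a unit vector orthogonal to $u$ and $y$, and put $\zeta=e'^Tg^-$. From $e'^Ty=0$ we get $e'^Tg=\beta^2\zeta$. Also $e'^Tg=\zeta+\tau e'^Te$. Hence $|\zeta|$ has exact order $\tau$. The $e'$-component of (8) is
$$e'^TS^\circ w+\lambda\frac{e'^Tw}{\|w\|}=(\lambda\Delta\theta-\beta^2)\zeta.\tag{17}$$
In the limit this reads $(e^TS^\circ e+\bar\lambda/\|\bar w\|)\,e^T\bar w=0$, so $\bar w$ is parallel to $u$. Since $\Delta\theta p^-\le\delta<1$, (16) forces the positive direction. Thus $s\to\bar\Delta u$.

*The large eigenvalue survives.* By (16),
$$\bar\lambda\bar\Delta\bar\theta=\frac{p\bar\Delta\bar\theta}{1+\bar\Delta\bar\theta p^-}<\frac p{p^-}=\bar\beta^2.$$
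So the right side of (17) has exact order $\tau$. The left side is at most a constant times $\|w-(u^Tw)u\|$ in absolute value. It follows that $w^TBw\ge w^TS^\circ w\ge c''\tau^2$ for some $c''>0$. Consequently
$$\|B-S\|=\frac{\|Bw\|^2}{w^TBw}=O(\tau^{-2})=o(\Lambda),$$
and the trial is guided.

*Reaching $z$.* Since $h^Ts$ has a nonpositive limit, $\limsup\mathrm{Pred}\le p\bar\Delta$. The reduction in $q$ is $p\bar\Delta-\bar\Delta^2/2$. Suppose $\bar\Delta\le p$ and the limiting value is at most that of $q$. Then (7) gives $\liminf r\ge\frac12>\eta$, so the trial is accepted.

Stop if $\bar\Delta=p$. Otherwise answer by Lemma 4.4, and pass to a subsequence on which the acceptance decision is constant. A rejection requires $\bar\Delta>p$ and divides the radius by at least $4$, so there are finitely many rejections.

After the first acceptance, continue with Lemma 4.4. Each later trial has $\liminf r\ge1$, so it is accepted and the radius grows by a factor of at least $1+\gamma_2$. The limiting trial points move strictly monotonically towards $z$ and reach it after finitely many steps. The rejected limits are distinct and lie beyond both $z$ and the first accepted limit. Thus all the limits are distinct. $\square$

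### 4.3. No Modulus Weaker than Lipschitz Suffices

**Theorem 4.7.** *Let $n\ge3$, let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$, and let $\varepsilon,\epsilon_1\in(0,1)$. There are $f\in C^2$, $x_0$ and $B_0\succ0$ such that*
$$\big\|f-\tfrac12\|\cdot\|^2\big\|_\omega<\epsilon_1,\qquad\|g_0\|=1,$$
*and Algorithm 2.1 performs infinitely many iterations, all with $\|g_k\|>\varepsilon$.*

**Proof.** *The cost of a singular step.* Fix a smooth function $\chi$ that equals $1$ near the origin and is supported in the ball of radius $\frac12$. Consider steps of length $\sigma\to0$ from points $x'$, on quadratics with Hessian $I$, whose slopes $a/\sigma$ have a positive limit. Here $a-b=\sigma^2$ and $D=(a+b)/2$. To obtain $\rho=0$, it suffices to reduce $D$ by
$$m=\tfrac12(a+b)-\sqrt{ab}=O(\sigma^3).$$
The function $m\chi((\cdot-x')/\sigma)$ has second derivatives $O(\sigma)$ and third derivatives $O(1)$. By concavity of $\omega$,
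$$\big\|m\chi((\cdot-x')/\sigma)\big\|_\omega=O\Big(\sigma+\frac\sigma{\omega(\sigma)}\Big)\to0.\tag{18}$$
If $h=0$ and $Bs=-g$, then $\mathrm{Pred}=a/2$. The modified step then has $r\ge2\sqrt{b/a}\to2$.

*The induction hypothesis.* Choose $\phi_0\in(0,\pi/8)$ with $\cos^2\phi_0>\varepsilon$, and put
$$\phi_j=2^{-j}\phi_0,\qquad u_j=(\cos\phi_j,\sin\phi_j,0),\qquad v_j=(-\sin\phi_j,\cos\phi_j,0).$$
Let $\Gamma_j$ be the convex cone generated by $(1,0,0)$ and $u_j$. We construct smooth functions $F_j$ whose runs reach a singular step in direction $u_j$, ending at a point $x_j^\circ$, such that:

(a) $F_j$ is a quadratic with Hessian $I$ within some positive distance of $x_j^\circ+\Gamma_j$, and the set $x_j^\circ+\Gamma_j$ contains no earlier query;

(b) all iterates through $x_j^\circ$ have gradient norm greater than $\varepsilon$, and $v_j^T\nabla F_j(x_j^\circ)\cos\phi_j>\varepsilon$.

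To start, take $x_0=\cos\phi_0\,v_0-\sin\phi_0\,u_0$ and a small $\sigma$. Since $x_0^Tu_0<0$, there is $B_0\succ0$ with $B_0(\sigma u_0)=-x_0$. Then
$$F_0=\tfrac12\|\cdot\|^2-m\chi((\cdot-x_0)/\sigma)$$
has the required properties. By (18), we can also arrange $\|F_0-\frac12\|\cdot\|^2\|_\omega<\epsilon_1/2$.

*The induction step.* Apply Lemma 4.6 to $F_j$, with $\xi,v,z$ taken from its singular step. By (b), $v_j^Tv>0$. Since $v\perp u_j$,
$$u_{j+1}^Tv=-\sin\phi_{j+1}\,v_j^Tv<0.$$
Answer the last trial, whose endpoint we call $x'$, by Lemma 4.2 with
$$s_+=\sigma u_{j+1},\qquad\sigma=\frac\xi{\Lambda|u_{j+1}^Tv|}\to0.$$
Here $Ss_+\to-\xi v$ and $g\to\xi v-\bar s$, so $d\to\bar s$ and $y\to\bar s$. The answer therefore tends to that of $F_j$ at $z$, and the trial is accepted. The next trial step is $s_+$, and its slope tends to $\xi|u_{j+1}^Tv|>0$.

The set $X=z+\Gamma_{j+1}$ lies in $x_j^\circ+\Gamma_j$ and meets the line $z+\mathbb Ru_j$ only at $z$. So Lemma 4.1 applies to all queries through $x'$, with $z_l=z$. With $\psi$ and $\chi_l$ from its proof, and $m$ computed for the step $s_+$, put
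$$F_{j+1}=F_j+\psi+m\big(\chi_l-\chi((\cdot-x')/\sigma)\big),\qquad x_{j+1}^\circ=x'+s_+.$$
For large $\nu$, the last term vanishes near all queries through $x'$. It equals $m$ within a positive distance of $x_{j+1}^\circ+\Gamma_{j+1}$, because this set is a vanishingly small translate of $X$ and has distance $\sigma$ from $x'$. Hence (a) holds, and the step $s_+$ has $\rho=0$.

All new gradients have limits of norm at least $\xi>\varepsilon$. Moreover,
$$v_{j+1}^T\nabla F_{j+1}(x_{j+1}^\circ)\to\cos\phi_{j+1}\;v_j^T\nabla F_j(x_j^\circ),$$
and $\cos^2\phi_{j+1}\ge\cos\phi_j$. Thus (b) holds for large $\nu$, and $s_+$ is singular. By Lemma 4.1 and (18), we may fix $\nu$ so large that also
$$\|F_{j+1}-F_j\|_\omega<2^{-j-2}\epsilon_1.$$

*The limit.* All $F_j$ have the same value and gradient at $x_0$. They therefore converge in $C^2$ on compact sets to a function $f$ satisfying the stated bound. The answers at queries before $x_j^\circ$ never change after stage $j$. So the run on $f$ contains all these initial segments, and (b) completes the proof. $\square$

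This $f$ is strongly convex and satisfies Assumptions A1–A3 of [17]. Taking $\omega(t)=t\log(1/t)$ near zero gives one example whose Hessian is Hölder continuous with every exponent below one.

**Remark 4.8.** The choice $B_0=|f_0|I$ used in [17] also admits such an example, with the weaker conclusion $\inf_k\|g_k\|>0$.

Extend the definitions of $u_j,v_j$ to $j=-1$. Run the method on $\frac12\|x\|^2$ from $-u_{-1}$, with $B_0=\Lambda I$ and $\Lambda\to\infty$. Every step is along $u_{-1}$ and has $r\ge1$ and $S=\Lambda(I-u_{-1}u_{-1}^T)$. Along a subsequence, some trial point is the first to tend to $0$, and its step has a limit $\bar s\ne0$.

Answer that trial by Lemma 4.2 with $s_+=\xi u_0/(\Lambda\sin\phi_0)$. Then $y\to\bar s+\xi v_{-1}$, and the answer tends to that of
$$\tfrac12\|x\|^2+\xi\chi_l(x)\,v_{-1}^Tx.$$
Here $\chi_l$ is the cutoff of Lemma 4.1 for $X=\Gamma_0$, and the earlier answers need no correction. For a small fixed $\xi$, the correction used in the induction step now produces $F_0$, with $\varepsilon=\xi/2$. Finally, add a constant to $f$ so that $f_0=\Lambda$.

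### 4.4. The Constant 3/2 Is Sharp

**Theorem 4.9.** *Let $n\ge3$, $0<\mu<L_1$, and $L_2,G>0$ with $L_2G>\frac32\mu^2$. There are $x_0$, $B_0\succ0$ and $\varepsilon>0$ such that, for every $N$, some smooth function satisfying A1–A3 makes Algorithm 2.1 take at least $N$ iterations. Each derivative of order at least two of these functions is bounded on $\mathbb R^n$, uniformly in $N$.*

**Proof.** Multiplying $f$, $B_0$ and $\varepsilon$ by one positive number does not change the run. We may therefore assume $\mu<1<L_1$ and $L_2G>\frac32$.

*A singular first step.* Choose $p,\xi>0$ and $L'<L_2$ with $p^2+\xi^2<G^2$ and $pL'>\frac32$. Choose a smooth $\Phi$, vanishing near $(-\infty,0]$, such that $\Phi''\ge0$ has compact support, $|\Phi'''|\le1$, and
$$J:=\tfrac12\Phi'(1)-\Phi(1)>\frac1{8pL'}.$$
This is possible because the tent function $\Phi''(t)=\max\{0,1-|t-1|\}$ gives $J=\frac1{12}$, and we can shift and mollify it slightly.

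For orthonormal $u,v$ and $\ell\in[0,L']$, put
$$F(x)=\tfrac12\|x\|^2+(\xi v-pu)^Tx+\ell\sigma^3\Phi(-u^Tx/\sigma),\qquad x_0=-\sigma u.$$
The step from $x_0$ to $0$ has
$$b=p\sigma,\qquad a-b=\sigma^2+O(\sigma^3),\qquad E=-\ell J\sigma^3.$$
By (5), $\rho/\sigma^4\to\frac14-2p\ell J$ as $\sigma\to0$. This limit is positive for $\ell=0$ and negative for $\ell=L'$. So for each small $\sigma$, some $\ell\in(0,L')$ gives $\rho=0$. Choose $B_0\succ0$ with $B_0(\sigma u)=-\nabla F(x_0)$. The first step then has ratio close to $2$ and is singular.

The Hessian of $F$ is $I+O(\sigma)$ and is $L'$-Lipschitz. For any function whose Hessian eigenvalues lie in $[1-\epsilon_1,1+\epsilon_1]$, with $\epsilon_1<1$, points of the initial level set satisfy
$$\|g(x)\|^2\le2(1+\epsilon_1)(f_0-\min f)\le\frac{1+\epsilon_1}{1-\epsilon_1}\|g_0\|^2.$$
Also $\|\nabla F(x_0)\|^2\to p^2+\xi^2<G^2$. We can therefore fix $\sigma$ so that A1–A3 hold for $F$ and for every perturbation that preserves the answer at $x_0$ and has sufficiently small second and third derivatives. This fixes $x_0$ and $B_0$. Put $\varepsilon=\xi/2$.

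*Prolonging the run.* Lemma 4.6 leads to an unanswered trial satisfying, with $\kappa=1$,
$$s\to\bar s\in\mathbb Ru\setminus\{0\},\qquad g\to\xi v-\kappa\bar s,\qquad S/\Lambda\to vv^T.\tag{19}$$
Given a trial satisfying (19) with $\kappa>0$, choose $t\in(0,\gamma_0)$ and answer by Lemma 4.2 with $s_+=ts-\xi v/\Lambda$. Since $Ss=0$, we have $d\to\kappa\bar s$. With $\kappa'=\kappa/(1+t)$, it follows that
$$y\to\kappa'\bar s,\qquad g_+\to\xi v-\kappa't\bar s,\qquad D\to(\kappa-\tfrac12\kappa')\|\bar s\|^2\ge\tfrac12\kappa\|\bar s\|^2.\tag{20}$$

This trial is accepted. On the first occasion this follows from Lemma 4.6. On later occasions it follows from $\mathrm{Pred}=-\frac12g^Ts\to\frac12\kappa\|\bar s\|^2$. The new radius is at least $\gamma_0\|s\|$, so $s_+$ is the next trial step. The matrix
$$S_+-S=\frac{yy^T}{s^Ty}-\frac{g_+g_+^T}{-g_+^Ts_+}$$
is bounded by (20). Hence the next trial satisfies (19) with $\kappa'$ and $t\bar s$. We repeat this operation $N$ times, with parameters $t_1,\dots,t_N$ chosen as follows.

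*Interpolation.* Let $z_i$ be the limiting trial point at the $i$th repetition, and let $\kappa_i$ be the corresponding value of $\kappa$. Suppose a smooth $F_i$ matches all earlier limiting answers. Suppose also that near $z_i$ it equals a quadratic $q_i$ with Hessian $I-(1-\kappa_i)uu^T$, whose answer at $z_i$ is the one given by (20) with $t=0$. This holds for $F_1=F$.

Fix a smooth cutoff $\chi_i$ equal to $1$ near $z_i$, compactly supported where $F_i=q_i$ and away from all earlier limiting queries. Let $q_{i+1}$ be the quadratic with Hessian $I-(1-\kappa_{i+1})uu^T$ whose answer at $z_i$ is given by (20) with $t=t_i$. The coefficients of $q_{i+1}-q_i$ are $O(t_i)$. Set
$$F_{i+1}=F_i+\chi_i(q_{i+1}-q_i).$$
For small $t_i$, the point $z_{i+1}=z_i+t_i\bar s$ is new and lies in the interior of $\{\chi_i=1\}$. There $q_{i+1}$ has gradient $\xi v$ and value $q_{i+1}(z_i)-\frac12\kappa_{i+1}\|t_i\bar s\|^2$, so the induction continues.

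Finally, apply Lemma 4.1 to $F_{N+1}$. Taking the $t_i$ successively small and then $\nu$ large, we obtain a smooth $f$ that gives all the prescribed answers. The derivatives of $f-F$ of orders $2,\dots,N+3$ can be made as small as we wish, and those of higher order are bounded. This gives A1–A3 and the uniform derivative bounds. All prescribed gradients have limits of norm at least $\xi=2\varepsilon$, so the run takes at least $N$ iterations. $\square$

## 5. Conclusions

For Algorithm 2.1 on strongly convex functions with bounded Hessian, the bounded-matrix assumption of [17] can be replaced by Lipschitz continuity of the Hessian. In three or more variables, no weaker modulus can replace it. Convergence can be strengthened to a worst-case iteration bound when $L_2G<\frac32\mu^2$, and for $n\ge3$ the constant $\frac32$ cannot be increased. We have not settled the equality case, the lower bounds in two variables, or the corresponding questions for dogleg steps.
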